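# Annealed viscosity algorithm for global minimization over common solutions of fixed point, mixed equilibrium and variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a viscosity algorithm for minimizing a possibly nonconvex function $\Phi$ over the set $\Omega$ of common solutions of countably many fixed point problems, a mixed equilibrium problem and two variational inclusions in a separable Hilbert space. We assume that $\nabla\Phi$ is Lipschitz and quadratically coercive, that $\Phi$ is strongly convex up to a quadratic term of finite rank, and that its critical set on $\Omega$ has finitely many rectifiably connected components. The last condition holds for generic anchors. The anchor is perturbed by Gaussian noise of slowly decreasing temperature. When the operator describing $\Omega$ is boundedly regular, as it always is in finite dimensions, we find the exact logarithmic cooling threshold. Above it, the iterates converge in mean square to the set of *global* minimizers. Below it, they eventually stay away from that set with positive probability. The threshold is the critical depth of $\Phi$ on $\Omega$, whichever operators describe $\Omega$. For a variant with a slowly moving anchor, we prove convergence above the threshold without bounded regularity.

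*Keywords:* Common fixed point; Global optimization; Mixed equilibrium problem; Simulated annealing; Variational inclusion; Viscosity approximation.

## 1. Introduction

Let $H$ be a separable real Hilbert space. Given a bifunction $\Theta$, a convex function $\varphi$ and a mapping $F$ on $H$, the mixed equilibrium problem asks for $x\in H$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\quad\forall y\in H.\tag{1.1}$$
Its solution set is denoted by $EP$. For a mapping $A$ and a maximal monotone operator $R$, we write $I(A,R)$ for the solution set of the variational inclusion
$$0\in Ax+Rx.\tag{1.2}$$
Given also a mapping $B$ and nonexpansive mappings $T_1,T_2,\dots$, put
$$\Omega=\bigcap_{n\ge1}\mathrm{Fix}(T_n)\cap EP\cap I(A,R)\cap I(B,R).$$
We consider the optimization problem
$$\min_{x\in\Omega}\ \Phi(x),\qquad \Phi(x)=\frac\nu2\langle Gx,x\rangle+\frac12\|x-u\|^2-h(x).\tag{1.3}$$
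Here $\nu,\gamma>0$, the operator $G$ is bounded, self-adjoint and strongly positive with coefficient $\mu$, and $\nabla h=\gamma f$ for a $\rho$-Lipschitz mapping $f$. The point $u$ is called the anchor.

The viscosity and hybrid steepest descent methods of Moudafi [19], Yamada [24] and Marino and Xu [18] solve strongly convex problems of this kind without projecting onto $\Omega$. Building on Yao, Cho and Liou [25], Witthayarat, Cho and Kumam [22] proposed the algorithm
$$\begin{cases}Q_n=W_n\,J_{R,s_1}(I-s_1A)\,J_{R,s_2}(I-s_2B)\,S_{s_0}(I-s_0F),\\ x_{n+1}=\alpha_n(u_n+\gamma f(x_n))+\beta_nx_n+[(1-\beta_n)I-\alpha_n(I+\nu G)]Q_nx_n,\end{cases}\tag{1.4}$$
with $u_n\equiv u$. The notation is recalled in Section 2. They state strong convergence to a solution of (1.3) when $f$ is a contraction and $\gamma\rho<(1+\nu)\mu$. The estimates need $\gamma\rho<1+\nu\mu$, which makes $\Phi$ strongly convex. For $\mu>1$ the stated range is larger and contains nonconvex problems, on which the algorithm can fail (Example 4.1). This raises the question whether (1.4) can be made to solve (1.3) globally when $\Phi$ is not convex.

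For nonconvex problems over fixed point sets, Iiduka [15] obtained stationary points under an additional condition on the iterates. For explicitly given definable problems, Bianchi, Hachem and Schechtman [1] and Davis, Drusvyatskiy and Jiang [7] showed that noise generically leads to local minimizers under suitable regularity.

Global minimizers are the subject of simulated annealing. Hajek [12] found the sharp cooling constant on finite sets. Diffusions were treated by Geman and Hwang [11], Chiang, Hwang and Sheu [4], Holley, Kusuoka and Stroock [13], Hwang and Sheu [14] and Fournier and Tardif [8], and semilinear equations in Hilbert spaces by Jacquot [16]. Kushner [17] and Gelfand and Mitter [10] studied recursive algorithms. Swenson, Kar, Poor and Moura [21] allowed a consensus constraint enforced by linear averaging.

In these annealing results the feasible set is explicit. The iterates of (1.4), by contrast, are infeasible, and their distance to $\Omega$ may tend to zero far more slowly than the temperature. The set $\Omega$ may have empty interior, and $I-Q_n$ need not be a gradient. So there is no evident Gibbs measure with which to compare the iterates.

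Motivated by this question, we keep (1.4) and take
$$u_n=u+\sqrt{2\tau_n/\alpha_n}\;\xi_n,\tag{1.5}$$
where the $\xi_n$ are independent Gaussian vectors and $\tau_n\downarrow0$. Let $d_*$ be the largest height that must be climbed within $\Omega$ to get from a critical point to a global minimizer. Under conditions (A1)–(A4) and (C1)–(C3) below, Theorem 3.1 shows that the algorithm solves (1.3) if $\liminf\tau_n\log(\alpha_1+\dots+\alpha_n)>d_*$, and fails with positive probability if the upper limit is below $d_*$. We leave the borderline case open. Theorem 3.2 removes the regularity condition (A4) from the convergence statement by using a different anchor. In $\mathbb R^d$, under the coercivity condition (A1), one fixed schedule works for all admissible operators and almost every $u$ (Corollary 3.4). To our knowledge, these are the first annealing theorems for constraints given by general nonexpansive mappings.

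As in Freidlin and Wentzell [9] and in [14, 17], we observe the process at its returns to the critical set. The use of a Moreau envelope as a Lyapunov function comes from Davis and Drusvyatskiy [6]. The new point is that a single Fejér-type inequality determines the transition probabilities that matter, on the exponential scale, without any rate of approach to $\Omega$.

## 2. Preliminaries

We assume throughout that $\Omega\neq\emptyset$ and that the following hold.

- The bifunction $\Theta:H\times H\to\mathbb R$ is monotone, vanishes on the diagonal, is weakly upper semicontinuous in its first variable, and is convex and lower semicontinuous in its second.
- The function $\varphi:H\to\mathbb R$ is convex and lower semicontinuous.
- The mappings $F,A,B:H\to H$ are inverse strongly monotone, and $s_0,s_1,s_2>0$ are smaller than twice their respective constants.

Put $J_{R,s}=(I+sR)^{-1}$. Let $S_sx$ be the unique $z$ with
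$$\Theta(z,y)+\varphi(y)-\varphi(z)+s^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in H.$$
Both mappings are well defined and firmly nonexpansive [3, 5]. For weights $0<\omega_k\le\omega<1$, put $W_n=W_{n,1}$, where $W_{n,n+1}=I$ and $W_{n,k}=\omega_kT_kW_{n,k+1}+(1-\omega_k)I$.

**Lemma 2.1.** *The mappings $Q_n$ are nonexpansive and fix every point of $\Omega$. They converge uniformly on bounded sets to a nonexpansive mapping $Q$ with $\mathrm{Fix}(Q)=\Omega$. In particular, $\Omega$ is closed and convex.*

*Proof.* For $y\in\Omega$ we have $\|W_{n+1}x-W_nx\|\le2\omega^{n+1}\|x-y\|$. The limit $W$ satisfies $\mathrm{Fix}(W)=\bigcap\mathrm{Fix}(T_n)$ by [20]. The three forward–backward factors of $Q_n$ are averaged, with fixed point sets $I(A,R)$, $I(B,R)$ and $EP$. If $Qx=x$, none of them can strictly decrease the distance to $y$. Hence each of them fixes $x$, and then so does $W$. $\square$

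Write $d(\cdot,\cdot)$ for distance and $N_\Omega$ for the normal cone. Let $\Phi_*$ and $\Omega_*$ be the optimal value and the solution set of (1.3). The critical set is
$$\Sigma=\{x\in\Omega:0\in\nabla\Phi(x)+N_\Omega(x)\}.$$
We shall use the following conditions.

**(A1)** $\nabla\Phi$ is $L$-Lipschitz and $\liminf_{\|x\|\to\infty}\langle\nabla\Phi(x),x\rangle/\|x\|^2>0$.

**(A2)** There are $m,\lambda>0$ and a finite-dimensional subspace $E$, with orthogonal projection $P$, such that
$$\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle\ge m\|x-y\|^2-\lambda\|P(x-y)\|^2,\quad\forall x,y\in H.$$

**(A3)** $\Sigma$ has finitely many connected components $\Sigma_1,\dots,\Sigma_q$, and any two points of a component are joined by a rectifiable curve in it.

**(A4)** $Q$ is boundedly regular: if $\{y_k\}$ is bounded and $y_k-Qy_k\to0$, then $d(y_k,\Omega)\to0$.

**Remark 2.2.** (1) Condition (A1) holds if $\gamma\limsup_{\|x\|\to\infty}\|f(x)\|/\|x\|<1+\nu\mu$. For bounded $f$ it therefore holds for every $\gamma$.

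(2) Conditions (A2) and (A4) are automatic in finite dimensions.

(3) In general, (A2) holds if $\gamma\rho<1+\nu\mu_{\rm ess}$, where $\mu_{\rm ess}$ is the bottom of the essential spectrum of $G$: take for $E$ a spectral subspace. It also holds if $h$ is a function with Lipschitz gradient composed with a compact linear operator, by finite-rank approximation of that operator.

Fix $\bar y\in\Omega$. The letter $K$ denotes constants that may change from line to line. By (A1), $\Phi$ is coercive and there is $a>0$ with
$$\langle\nabla\Phi(x),x-\bar y\rangle\ge a\|x-\bar y\|^2-K.\tag{2.1}$$
By (A2), the function $\Phi_z(x)=\Phi(x)+\frac\lambda2\|Px-z\|^2$ is $m$-strongly convex for each $z\in E$. Its minimizer $X(z)$ over $\Omega$ is a Lipschitz function of $z$.

**Lemma 2.3.** *Assume (A1) and (A2).*

1. *$\Omega_*\ne\emptyset$. If $d(y_k,\Omega)\to0$ and $\limsup\Phi(y_k)\le\Phi_*$, then $d(y_k,\Omega_*)\to0$.*
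2. *If $\{y_k\}\subset\Omega$ is bounded and $d(0,\nabla\Phi(y_k)+N_\Omega(y_k))\to0$, then a subsequence converges strongly to a point of $\Sigma$. The set $\Sigma$ is compact.*

*Proof.* In (1) the sequence is bounded, so by projecting we may assume $y_k\in\Omega$. In both parts, pass to a subsequence along which $Py_k$ converges. In (1), this subsequence is Cauchy because
$$\Phi_*\le\Phi\Big(\frac{y_k+y_l}2\Big)\le\frac{\Phi(y_k)+\Phi(y_l)}2-\frac m8\|y_k-y_l\|^2+\frac\lambda8\|P(y_k-y_l)\|^2.$$
In (2), it is Cauchy by (A2) and the monotonicity of $N_\Omega$. The limits belong to $\Omega_*$ and $\Sigma$, respectively. Finally, $\Sigma$ is bounded by (2.1). $\square$

**Lemma 2.4.** *Assume (A1) and (A2).*

1. *For every $u_0\in H$ and Lebesgue almost every $u\in u_0+E$, the set $\Sigma$ is finite and $\Omega_*$ is a single point. In particular, (A3) holds.*
2. *If $H=\mathbb R^d$ and $\Omega$ and $h$ are semialgebraic, then (A3) holds for every $u$.*

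*Proof.* (1) Define $\Phi$ and $X$ with the anchor $u_0$. The critical points for the anchor $u_0+\lambda v$, $v\in E$, are the points $X(z)$ with $z-PX(z)=v$. By the area formula, for almost every $v$ this Lipschitz equation has finitely many solutions in each ball. Since the critical set is bounded, it is then finite.

The concave function $v\mapsto\min_\Omega(\Phi-\lambda\langle v,\cdot\rangle)$ is differentiable almost everywhere. At a point of differentiability, all minimizers $x$ have the same projection $Px$. They therefore coincide, since $x=X(Px+v)$.

(2) The set $\Sigma$ is semialgebraic. It thus has finitely many components, each connected by semialgebraic paths [2]. Such paths have piecewise monotone coordinates and are rectifiable. $\square$

For the rest of this section assume (A1)–(A3). If $y(\cdot)$ is a curve in $\Omega$, differentiable at $t$, then $\dot y(t)\perp N_\Omega(y(t))$. Hence $\Phi$ takes a constant value $\ell_i$ on $\Sigma_i$. Let $p_{il}$ be the infimum, over continuous paths in $\Omega$ from $\Sigma_i$ to $\Sigma_l$, of the maximum of $\Phi$ along the path. Then $p_{il}=p_{li}$ and $p_{il}\le\max\{p_{ij},p_{jl}\}$. The *critical depth* is
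$$d_*=\max_i\ \min_{l:\ \ell_l=\Phi_*}(p_{il}-\ell_i).\tag{2.2}$$

**Lemma 2.5** ([3, Chapter III]). *For each $y_0\in\Omega$, the problem $\dot y\in-\nabla\Phi(y)-N_\Omega(y)$, $y(0)=y_0$, has a unique solution on $[0,\infty)$. It is Lipschitz on bounded intervals, $y(t)$ depends continuously on $y_0$, and $\frac d{dt}\Phi(y)=-\|\dot y\|^2$ almost everywhere.*

These trajectories are bounded and satisfy $\int_0^\infty\|\dot y\|^2<\infty$. By Lemma 2.3(2), each of them comes arbitrarily close to $\Sigma$.

A *controlled path* is a Lipschitz curve $y$ in $\Omega$, defined on a compact interval, together with a bounded measurable control $w$ such that
$$\zeta:=w-\dot y-\nabla\Phi(y)\in N_\Omega(y)\quad\text{a.e.}$$
Its *cost* is $\frac14\int\|w\|^2$. We use four kinds of controlled path.

- A trajectory of Lemma 2.5 costs nothing.
- A reversed trajectory, with $w=2\dot y$, costs exactly the increase of $\Phi$.
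- A segment of length $\varepsilon$ in a fixed bounded set, traversed at unit speed with $\zeta=0$, costs $O(\varepsilon)$.
- A rectifiable curve in $\Sigma$, traversed slowly with $w=\dot y$, costs arbitrarily little.

Let $a_{il}$ be the infimum of the costs of controlled paths from $\Sigma_i$ to $\Sigma_l$. It is finite, and it does not change if the starting point in $\Sigma_i$ is prescribed.

**Lemma 2.6.** *Let $\mathcal I$ be a nonempty proper subset of $\{1,\dots,q\}$, and let $\bar p=\min\{p_{il}:i\notin\mathcal I,\ l\in\mathcal I\}$. There are $i\notin\mathcal I$ and $l\in\mathcal I$ with $p_{il}=\bar p$ and $a_{il}\le\bar p-\ell_i$.*

*Proof.* Let $\varepsilon>0$. Take a path in $\Omega$ that joins the two groups of components and on which $\Phi\le\bar p+\varepsilon$. For each group, consider the points of the path whose trajectories come within distance less than $\varepsilon$ of that group. These two sets are nonempty and relatively open, and they cover the path. So they have a common point $y_0$. Its trajectory passes within $\varepsilon$ of some $\Sigma_i$ with $i\notin\mathcal I$ and of some $\Sigma_l$ with $l\in\mathcal I$.

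Go from $\Sigma_i$ to this trajectory by a short segment, follow it backwards to $y_0$, follow it forwards, and finish with a short segment to $\Sigma_l$. This path has height at most $\bar p+O(\varepsilon)$ and cost at most $\bar p-\ell_i+O(\varepsilon)$. One pair $(i,l)$ occurs for arbitrarily small $\varepsilon$. $\square$

We also need two standard facts. Let $\xi$ be a standard Gaussian vector in a $k$-dimensional subspace, $v\in H$, and $0<2s\sigma^2\le\frac12$. Direct integration gives
$$\frac1s\log\mathbb E\,e^{s\|v+\sigma\xi\|^2}\le\frac{\|v\|^2}{1-2s\sigma^2}+2k\sigma^2.\tag{2.3}$$
For probability measures $\tilde{\mathbb P},\mathbb P$ and an event $\mathcal E$, the relative entropy satisfies
$$-\tilde{\mathbb P}(\mathcal E)\log\mathbb P(\mathcal E)\le\mathrm{Ent}(\tilde{\mathbb P}\,|\,\mathbb P)+\log2.\tag{2.4}$$

**Lemma 2.7** ([23]). *Let $D_n\ge0$ and $D_{n+1}\le(1-\gamma_n)D_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $D_n\to0$.*

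## 3. Main Results

Let $E\subset H_1\subset H_2\subset\cdots$ be finite-dimensional subspaces with dense union, and let $P_n$ be the projection onto $H_n$. In finite dimensions one may take $H_n=H$. Let the $\xi_n$ be independent standard Gaussian vectors in $H_n$. Put $t_n=1+\alpha_1+\dots+\alpha_{n-1}$. The conditions on the parameters are:

**(C1)** $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

**(C2)** $0<\inf\beta_n\le\sup\beta_n<1$;

**(C3)** $\tau_n>0$, $\tau_n(1+\dim H_n)\to0$ and $1\le\tau_n/\tau_{n+1}\le1+o(\alpha_n/t_n)$.

By (C3), $\tau_k/\tau_n\to1$ uniformly for $t_n/2\le t_k\le2t_n$.

**Theorem 3.1.** *Assume (A1)–(A4) and (C1)–(C3). Let $\{x_n\}$ be generated by (1.4) and (1.5) from any $x_1\in H$.*

*(i) If $\liminf\tau_n\log t_n>d_*$, then $\mathbb E\,d(x_n,\Omega_*)^2\to0$. Moreover, for all $\varepsilon,\varepsilon'>0$,*
$$\limsup_{n\to\infty}\ \tau_n\log\mathbb P\big(\Phi(x_n)\ge\Phi_*+\varepsilon\ \text{ or }\ d(x_n,\Omega)\ge\varepsilon'\big)\le-\varepsilon.\tag{3.1}$$

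*(ii) If $\limsup\tau_n\log t_n<d_*$, then $\liminf d(x_n,\Omega_*)>0$ with positive probability.*

*Proof.* Subtracting a constant, we assume $\Phi_*=0$. Write $\mathbb P_n$ and $\mathbb E_n$ for conditioning on $\xi_1,\dots,\xi_{n-1}$. All $o(\cdot)$ terms below are deterministic. The proof has eight steps.

**Step 1. The basic inequality.** Put $r_n=(1-\beta_n)(x_n-Q_nx_n)$ and $e_n=-(I+\nu G)(x_n-Q_nx_n)$. Then
$$x_{n+1}=\hat x_n+\sqrt{2\alpha_n\tau_n}\,\xi_n,\qquad\hat x_n=x_n-r_n-\alpha_n(\nabla\Phi(x_n)+e_n).\tag{3.2}$$
The vectors $r_n,e_n$ depend only on $\xi_1,\dots,\xi_{n-1}$. By Lemma 2.1, (C2) and (A4), they have the following properties.

**(R1)** For some $\beta>0$ and all $y\in\Omega$, $\ \|x_n-r_n-y\|^2\le\|x_n-y\|^2-\beta\|r_n\|^2$.

**(R2)** $\|e_n\|\le K\|r_n\|+o(1)$.

**(R3)** For all $b,\varepsilon>0$ there is $\delta>0$ such that, for large $n$, the bounds $\|x_n\|\le b$ and $\|r_n\|\le\delta$ imply $d(x_n,\Omega)\le\varepsilon$.

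*From now on we use nothing about the algorithm except (3.2) and (R1)–(R3).*

Fix $b>0$, and let $y\in\Omega$ with $\|y\|\le b$. The norms of $r_n$, $e_n$ and $\nabla\Phi(x_n)$ are at most $K(1+\|x_n\|)$. Expand $\|\hat x_n-y\|^2$ and use (R1) and (R2). The cross terms of size $K\alpha_n(1+\|x_n\|)\|r_n\|$ are absorbed by Young's inequality, and we obtain
$$\|\hat x_n-y\|^2\le\|x_n-y\|^2-2\alpha_n\langle\nabla\Phi(x_n),x_n-y\rangle-\frac\beta2\|r_n\|^2+o(\alpha_n)(1+\|x_n\|^2).\tag{3.3}$$
For each $\varepsilon>0$ and all large $n$,
$$b\alpha_nd(x_n,\Omega)\le\frac\beta4\|r_n\|^2+\varepsilon\alpha_n(1+\|x_n\|^2).$$
Indeed, this is clear outside a large ball. Inside the ball, it follows from (R3) when $r_n$ is small, and from $\alpha_n\to0$ otherwise. Also, $\|\hat x_n-x_n\|^2\le2\|r_n\|^2+K\alpha_n^2(1+\|x_n\|^2)$. Therefore
$$\begin{aligned}\|\hat x_n-y\|^2\le{}&\|x_n-y\|^2-2\alpha_n\langle\nabla\Phi(x_n),x_n-y\rangle\\&-\frac\beta8\|\hat x_n-x_n\|^2-b\alpha_nd(x_n,\Omega)+o(\alpha_n)(1+\|x_n\|^2).\end{aligned}\tag{3.4}$$
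Since $b$ is arbitrary, the distance term can absorb any bounded normal vector, by means of
$$\langle\zeta,x-y\rangle\le\|\zeta\|\,d(x,\Omega),\qquad\zeta\in N_\Omega(y),\ x\in H.\tag{3.5}$$

**Step 2. An exponential moment.** Put $D_n=\|x_n-\bar y\|^2$. We show that, for large $n$,
$$\mathbb E\exp\Big(\frac{aD_n}{16\tau_n}\Big)\le e^{K/\tau_n}.\tag{3.6}$$
By (2.1) and (3.3), $\|\hat x_n-\bar y\|^2\le(1-a\alpha_n)D_n+K\alpha_n$ for $n\ge n_0$, with $n_0$ large. Since $\|x_{n_0}\|\le K(1+\sum_{k<n_0}\|\xi_k\|)$, there is $\sigma_{n_0}\in(0,a/(16\tau_{n_0})]$ with $\mathbb Ee^{\sigma_{n_0}D_{n_0}}<\infty$. Define
$$\sigma_{n+1}=\min\{(1+a\alpha_n/8)\sigma_n,\ a/(16\tau_{n+1})\}.$$
This sequence is nondecreasing, and by (C1) and (C3) it eventually equals $a/(16\tau_n)$. Also, $4\sigma_{n+1}\alpha_n\tau_n\le a\alpha_n/3$. So (2.3) gives
$$\log\mathbb E_ne^{\sigma_{n+1}D_{n+1}}\le\sigma_n\big[(1-a\alpha_n/2)D_n+K\alpha_n\big].$$
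By Jensen's inequality, the numbers $M_n=\sigma_n^{-1}\log\mathbb Ee^{\sigma_nD_n}$ satisfy $M_{n+1}\le(1-a\alpha_n/2)M_n+K\alpha_n$. They are therefore bounded, which proves (3.6). In particular, every moment of $\|x_n\|$ is bounded in $n$.

Now fix $M>1+\max p_{il}$ and $\eta\in(0,1)$. Choose $b_0$ so that the ball of radius $b_0$ about the origin contains the 1-neighborhood of $\Sigma$, and so that
$$\mathbb P(\|x_n\|>b_0)\le e^{-2M/\tau_n}\quad\text{for large }n.\tag{3.7}$$

**Step 3. The probability of climbing.** For $\kappa\ge4L$ put $\chi=1-2L/\kappa\ge\frac12$ and
$$V(x)=\min_{y\in\Omega}\Big\{\Phi(y)+\frac\kappa2\|x-y\|^2\Big\}.$$
The minimizer $Y(x)$ is unique and 2-Lipschitz in $x$, and $\mathrm{Fix}(Y)=\Sigma$. The function $V$ is coercive and Lipschitz on bounded sets, and it equals $\ell_i$ on $\Sigma_i$. Furthermore,
$$V(x)\ge\Phi(Y(x)),\qquad V(x)\ge\frac\kappa2d(x,\Omega)^2,\qquad V(x)\ge\Phi(x)-\frac{\|\nabla\Phi(x)\|^2}{2(\kappa-L)}.\tag{3.8}$$

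Fix $b_1>0$. Let $\|x_k\|\le b_1$ and $y=Y(x_k)$. The vector $\kappa(x_k-y)-\nabla\Phi(y)$ is bounded and belongs to $N_\Omega(y)$. By (3.5),
$$\langle\nabla\Phi(x_k),x_k-y\rangle\ge(\kappa-L)\|x_k-y\|^2-K\,d(x_k,\Omega).$$
Thus (3.4) yields
$$\|\hat x_k-y\|^2\le(1-2(\kappa-L)\alpha_k)\|x_k-y\|^2+o(\alpha_k).$$
We have $V(x_{k+1})\le\Phi(y)+\frac\kappa2\|x_{k+1}-y\|^2$. For $k\ge j$, apply (2.3) with $s=\chi\kappa/(2\tau_j)$, noting that $4s\alpha_k\tau_k\le2(\kappa-2L)\alpha_k$. This gives
$$\frac{\tau_j}\chi\log\mathbb E_ke^{\chi V(x_{k+1})/\tau_j}\le V(x_k)-\kappa L\alpha_k\|x_k-Y(x_k)\|^2+o(\alpha_k).$$
Put
$$Z_k=V(x_k)-V(x_j)+\kappa L\sum_{j\le i<k}\alpha_i\|x_i-Y(x_i)\|^2,$$
and let $k_1$ be the first $k\ge j$ with $\|x_k\|>b_1$. By the maximal inequality for nonnegative supermartingales, for fixed $T'$, all $v$, and $j\to\infty$,
$$\mathbb P_j\big(Z_k\ge v\text{ for some }j\le k\le k_1\text{ with }t_k\le t_j+T'\big)\le e^{-(\chi v-o(1))/\tau_j}.\tag{3.9}$$

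**Step 4. The probability of following a controlled path.** Let $U_i$ be the open $\delta$-neighborhood of $\Sigma_i$. For $T\ge1$, let $j'$ be the first index with $t_{j'}\ge t_j+T$. We show that for every sufficiently small $\delta$ there is $T\ge1$ such that, for large $j$ and all $i,l$,
$$\begin{aligned}&\mathbb P_j(x_{j'}\in U_l)\ge e^{-(a_{il}+\eta/2)/\tau_j}&&\text{if }x_j\in U_i,\\&\mathbb P_j(x_{j'}\in U_l)>0&&\text{if }\|x_j\|\le b_0.\end{aligned}\tag{3.10}$$

Choose a finite $\delta$-net in each $\Sigma_i$. From each net point, choose a controlled path to each $\Sigma_l$ of cost at most $a_{il}+\eta/4$. Prolong these finitely many paths by resting at their endpoints with $w=0$, and let $T$ exceed their original durations.

Fix one such path $(y,w)$. For $j\le k\le j'$ put $y_k=y(t_k-t_j)$, and now let $D_k=\|x_k-y_k\|^2$. Let $w_k$ and $\zeta_k$ be the means of $w$ and $\zeta$ over $[t_k-t_j,\,t_{k+1}-t_j]$. Define
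$$c_k=P_kw_k-\lambda P(x_k-y_k)\in H_k.$$
Let $\tilde{\mathbb P}$ be obtained from $\mathbb P_j$ by shifting the conditional mean of $\xi_k$ to $\sqrt{\alpha_k/(2\tau_k)}\,c_k$, for $j\le k<j'$. Then
$$\tilde{\mathbb E}_kD_{k+1}=\|\hat x_k-y_k+\alpha_k\Delta_k\|^2+2\alpha_k\tau_k\dim H_k,$$
where
$$\Delta_k=\nabla\Phi(y_k)+\zeta_k-\lambda P(x_k-y_k)-(I-P_k)w_k+O(\alpha_k).$$
By (3.5), $\langle\zeta_k,x_k-y_k\rangle\le K\,d(x_k,\Omega)+O(\alpha_k)$. Also,
$$2\alpha_k\langle\Delta_k,\hat x_k-x_k\rangle\le\frac\beta8\|\hat x_k-x_k\|^2+K\alpha_k^2(1+D_k).$$
Expanding the square and using (3.4) and (A2), we find
$$\begin{aligned}\tilde{\mathbb E}_kD_{k+1}&\le(1-2m\alpha_k)D_k+2\alpha_k\|(I-P_k)w_k\|\sqrt{D_k}+o(\alpha_k)(1+D_k)\\&\le(1-m\alpha_k)D_k+\frac2m\alpha_k\|(I-P_k)w_k\|^2+o(\alpha_k).\end{aligned}$$
Since $\sum_k\alpha_k\|(I-P_k)w_k\|^2\le\int\|(I-P_j)w\|^2\to0$, it follows that
$$\tilde{\mathbb E}D_{j'}\le e^{-mT}D_j+o(1),\qquad\tilde{\mathbb E}\sum_{j\le k<j'}\alpha_kD_k\le\frac{D_j}m+o(1).\tag{3.11}$$
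The relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P_j$ is $\tilde{\mathbb E}\sum_k\alpha_k\|c_k\|^2/(4\tau_k)$.

If $x_j\in U_i$, choose the path so that $D_j\le4\delta^2$. Then $\tilde{\mathbb P}(x_{j'}\notin U_l)\le4e^{-mT}+o(1)$. By (2.4), (3.11) and Minkowski's inequality,
$$-\tau_j\log\mathbb P_j(x_{j'}\in U_l)\le\frac{\frac14\big(\|w\|_{L^2}+2\lambda\delta/\sqrt m\big)^2}{1-4e^{-mT}}+o(1).$$
This gives the first bound in (3.10) for small $\delta$ and large $T$. For the second, enlarge $T$ so that $4b_0^2e^{-mT}<\delta^2/2$. Then (3.11) gives $\tilde{\mathbb P}(x_{j'}\in U_l)>0$, and the two measures are equivalent.

**Step 5. Transitions between the components.** We choose constants in the following order.

- Take $\delta_1\in(0,1)$ with $L\delta_1^2\le\eta/4$.
- Take any $\kappa\ge4L$ so large that $(1-\chi)M\le\eta/8$ and that $V(x_k)\le M$ implies $\|r_k\|\le\delta_1/3$. This is possible because $\beta\|r_k\|^2\le d(x_k,\Omega)^2\le2V(x_k)/\kappa$.
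- Take $b_1\ge b_0$ with $V(x)\ge4M+\sup_{\|y\|\le b_0}V(y)$ whenever $\|x\|>b_1$.
- Take $\delta\le\delta_1$ and $T$ as in Step 4, with $\delta$ so small that the $U_i$ are disjoint and $|V-\ell_i|\le\eta/8$ on $U_i$.

Put $U=\bigcup U_i$. By Lemma 2.3(2), $\|x-Y(x)\|$ is bounded below by some $c_0>0$ on $\{\|x\|\le b_1\}\setminus U$. Choose $T'$ with
$$\kappa Lc_0^2(T'-T-2)\ge4M+\sup_{\|y\|\le b_0}V(y).$$

A *stage* starts at an index $j$ with $\|x_j\|\le b_0$ and ends at the first index $j^+\ge j'$ with $x_{j^+}\in U$. Call it *regular* if $t_{j^+}\le t_j+T'$, all its iterates have norm at most $b_1$, and all its noise increments $\sqrt{2\alpha_k\tau_k}\,\xi_k$ have norm at most $\delta_1/3$. Its *outcome* $I^+$ is $l$ if it is regular and ends in $U_l$. Otherwise its outcome is an extra state $\partial$.

We claim that the following hold for large $j$ and for all $\tau$ with $\tau/\tau_j$ sufficiently close to 1. In the last three estimates, $x_j\in U_i$ and $v\le M$.
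$$\mathbb P_j(I^+=\partial)\le e^{-M/\tau},\tag{3.12}$$
$$\mathbb P_j\Big(I^+\ne\partial,\ \max_{j\le k\le j^+}V(x_k)\ge v\Big)\le e^{-(v-\ell_i-\eta/2)/\tau},\tag{3.13}$$
$$\mathbb P_j(I^+=l)\le e^{-(p_{il}-\ell_i-\eta)/\tau},\tag{3.14}$$
$$\mathbb P_j(I^+\in\{l,\partial\})\ge e^{-(a_{il}+\eta)/\tau}.\tag{3.15}$$

By (2.3), the $k$th noise increment exceeds $\delta_1/3$ in norm with probability at most
$$\exp\Big(\frac{\dim H_k}2-\frac{\delta_1^2}{72\alpha_k\tau_k}\Big)\le\alpha_ke^{-2M/\tau_k}.$$
Leaving the ball of radius $b_1$ forces $Z_k\ge4M$. So does staying in that ball without completing the stage in time. Thus (3.9) gives (3.12). It also gives (3.13), since $\chi(v-V(x_j))\ge v-\ell_i-\eta/4$. Estimate (3.15) follows from (3.10).

For (3.14), it suffices by (3.13) to show that $\max V(x_k)\ge p_{il}-\eta/4$ on a regular stage from $U_i$ to $U_l$. We may assume that this maximum is at most $M$. Then, for large $j$, consecutive iterates are within $\delta_1$ of each other. Add a nearest point of $\Sigma_i$ at the beginning and a nearest point of $\Sigma_l$ at the end, and apply $Y$. This produces a polygon in $\Omega$ from $\Sigma_i$ to $\Sigma_l$ whose edges have length at most $2\delta_1$. At its vertices, $\Phi\le\max V(x_k)+\eta/8$. On an edge, $\Phi$ exceeds the larger endpoint value by at most $L\delta_1^2/2\le\eta/8$. This proves the claim.

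By conditioning on the value of $j$, the four estimates also hold for stages that start at stopping times.

**Step 6. A Lyapunov function on the components.** Let $\mathcal I_1$ be a nonempty proper set of indices. We enumerate the remaining indices as in Prim's spanning tree algorithm. Given $\mathcal I_k$, Lemma 2.6 provides $i_k\notin\mathcal I_k$ and $l_k\in\mathcal I_k$ with
$$p_{i_kl_k}=\bar p_k:=\min\{p_{il}:i\notin\mathcal I_k,\ l\in\mathcal I_k\},\qquad a_{i_kl_k}\le\bar p_k-\ell_{i_k}.$$
Put $\mathcal I_{k+1}=\mathcal I_k\cup\{i_k\}$. For fixed numbers $g_1\le g_2\le\cdots$, define
$$\Psi_\tau(i)=\sum_{k:\ i\notin\mathcal I_k}e^{(\bar p_k-g_k-3k\eta)/\tau},\qquad\Psi_\tau(\partial)=0.$$
Put $\eta'=3q\eta$. For $j$ and $\tau$ as in Step 5, and $x_j\in U_i$, we claim that
$$\mathbb E_j\Psi_\tau(I^+)-\Psi_\tau(i)\le\begin{cases}e^{(\ell_i-g_1)/\tau},&i\in\mathcal I_1,\\-e^{(\ell_i-g_k-\eta')/\tau},&i=i_k.\end{cases}\tag{3.16}$$

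The term with index $k'$ can increase only if $i\in\mathcal I_{k'}$. By (3.14), its expected increase is then at most $q\,e^{(\ell_i-g_{k'}-(3k'-1)\eta)/\tau}$. Summing gives the first case. If $i=i_k$, only terms with $k'>k$ can increase, and their total expected increase is at most $q^2e^{(\ell_i-g_k-(3k+2)\eta)/\tau}$. By (3.15), the expected decrease of the $k$th term is at least $e^{(\ell_i-g_k-(3k+1)\eta)/\tau}$. Since $k\le q-1$ and $\tau$ is small, the second case follows.

Let $0=v_0<v_1<\cdots$ be the distinct values among the $\ell_i$, and call $\ell_i$ the *level* of the outcome $i$. Consider consecutive stages for which (3.16) holds with one $\tau$, stopped at the first outcome $\partial$. Optional stopping gives two bounds.

**(a)** From any component of positive level, the expected number of stages until the outcome has level 0 or equals $\partial$ is at most $\Lambda=q\,e^{(d_*+\eta')/\tau}$.

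To see this, take $\mathcal I_1=\{i:\ell_i=0\}$ and $g_k=\min_{i\notin\mathcal I_k}\ell_i$. By (2.2), $\bar p_k-g_k\le d_*$, so $\Psi_\tau\le qe^{d_*/\tau}$. Outside $\mathcal I_1$, the drift in (3.16) is at most $-e^{-\eta'/\tau}$.

**(b)** From a component $l$ with $\ell_l<v_r$, the expected number of immediately following consecutive outcomes of level at least $v_r$ is at most $e^{(\ell_l-v_r+\eta')/\tau}$.

Here take $\mathcal I_1=\{i:\ell_i<v_r\}$ and $g_k=0$.

Both bounds remain valid if further outcomes are declared to be $\partial$, since this only lowers $\Psi_\tau$.

**Step 7. Proof of (i).** Fix $\varepsilon,\varepsilon'>0$ and a number $d'$ with $d_*<d'<\liminf\tau_n\log t_n$. Take $M>\varepsilon+d'$, and take $\eta$ so small that $d_*+\eta'<d'$. By (3.8), we may take $\kappa$ so large that the event in (3.1), together with $\|x_n\|\le b_0$, implies $V(x_n)\ge\varepsilon-\eta$.

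Let $n$ be large, $\tau=\tau_n$ and $N=\lceil e^{d'/\tau}\rceil$. Then $N=o(t_n)$. Let $j_0$ be the first index with $t_{j_0}\ge t_n-qN$. Steps 5 and 6 apply with this single $\tau$ for all $j\in[j_0,n]$.

Run consecutive stages $j_{k+1}=j_k^+$, and let $I_k$ be the outcome at $j_k$, for $k\ge1$. Declare $I_k=\partial$ if $\|x_{j_0}\|>b_0$, if an earlier outcome is $\partial$, or if $j_k>n$. Let $\mathcal B$ be the event that $\|x_{j_0}\|>b_0$, or $\|x_n\|>b_0$, or some stage starting in $[j_0,n]$ is irregular. By (3.7) and (3.12),
$$\mathbb P(\mathcal B)\le(qN+3)e^{-M/\tau}\le e^{-\varepsilon/\tau}.$$

For an integer $s\ge0$, say that $j_k$ lies in *slot* $s$ if $s\le t_n-t_{j_k}<s+1$. Each slot contains at most one $j_k$. Let $\pi_i(s)$ be the probability that slot $s$ contains some $j_k$ with $I_k=i$. We show by induction on $r$ that
$$\pi_i(s)\le e^{-(v_r-2r\eta')/\tau}\qquad\text{if }\ell_i=v_r\text{ and }s\le(q-r)N.\tag{3.17}$$
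This is trivial for $r=0$. Let $r\ge1$, and suppose that slot $s$ contains the outcome $i$. There are two cases.

Suppose first that all outcomes in the slots $s,\dots,s+N-1$ have level at least $v_r$. Starting from the earliest of them, at least $N/(2T')$ consecutive outcomes then have positive level. By (a), each group of $\lceil2\Lambda\rceil$ stages ends such a run with conditional probability at least $\frac12$. Since $N/\Lambda$ grows exponentially in $1/\tau$, this case has probability less than $e^{-K/\tau}$ for any fixed $K$.

Otherwise, the last earlier outcome $l$ of level below $v_r$ lies in a slot $s+k$ with $1\le k<N$. It is followed by at least $k/(2T')$ consecutive outcomes of level at least $v_r$. By (b), Markov's inequality and the induction hypothesis, this case has probability at most
$$\sum_{l:\ \ell_l<v_r}\ \sum_{k=1}^{N-1}\pi_l(s+k)\,\frac{2T'}k\,e^{(\ell_l-v_r+\eta')/\tau}\le2qT'(1+\log N)\,e^{-(v_r-(2r-1)\eta')/\tau}.$$
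Since $\log N=O(1/\tau)$, this proves (3.17).

Outside $\mathcal B$, the index $n$ belongs to a regular stage that starts in $U$, in a slot $s\le T'$. By (3.13) and (3.17), the probability in (3.1) is at most
$$\mathbb P(\mathcal B)+\sum_i\sum_{s\le T'}\pi_i(s)\,e^{-(\varepsilon-\ell_i-2\eta)/\tau}\le e^{-\varepsilon/\tau}+q(T'+1)\,e^{-(\varepsilon-2\eta-2q\eta')/\tau}.$$
Letting $n\to\infty$ and then $\eta\to0$ proves (3.1). By Lemma 2.3(1), $d(x_n,\Omega_*)\to0$ in probability. The moment bounds of Step 2 then give convergence in mean square.

**Step 8. Proof of (ii).** Here $d_*>0$. Choose $c'$ with $\limsup\tau_n\log t_n<c'<d_*$. Take $\eta$ so small that $c'<d_*-\eta'$ and $3\eta<v_1$. Let $i_0$ attain the maximum in (2.2). Apply Step 6 with
$$\mathcal I_1=\{i_0\},\qquad g_k=\ell_{i_0}+d_*-\eta'\quad\text{for all }k.$$
By induction, $p_{i_0i_k}\le\max_{k'\le k}\bar p_{k'}$. If $i_k$ has level 0, then $p_{i_0i_k}\ge\ell_{i_0}+d_*$, and hence $\Psi_\tau(i_k)\ge1$.

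The function $\min\{1,\Psi_\tau(i)\}$ does not increase as $\tau$ decreases. Indeed, it equals 1 if some exponent in the sum is nonnegative, and otherwise every term decreases.

By (3.7) and (3.10), there are arbitrarily large $j_0$ with $\mathbb P(x_{j_0}\in U_{i_0})>0$. Condition on this event. Run consecutive stages from $j_0$, with $I_0=i_0$, stopping only at an irregular stage. Put $\psi_k=\min\{1,\Psi_{\tau_{j_k}}(I_k)\}$, with $\psi_k=0$ from the first irregular stage onwards. By (3.16) and concavity, $\psi_0=0$ and
$$\mathbb E_{j_k}\psi_{k+1}\le\psi_k+\epsilon_k,\qquad\epsilon_k=(t_{j_0}+kT)^{-(d_*-\eta')/c'}.$$
So an outcome of level 0 ever occurs with probability at most $\sum\epsilon_k$. By (3.12) and $M>d_*$, the same bound holds for the occurrence of an irregular stage. For large $j_0$ we have $\sum\epsilon_k<\frac14$. Hence the event $\mathcal E$ that $x_{j_0}\in U_{i_0}$ and all stages are regular with outcomes of positive level has positive probability.

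On $\mathcal E$, the iterates after $j_0$ have norm at most $b_1$. Moreover, for every $n\ge j_0$ there is $k\ge n$ with $t_k\le t_n+T'$ and $V(x_k)\ge v_1-\eta$. By (3.9), $\mathbb P_n(\mathcal E)\le\frac12$ whenever $n$ is large and $V(x_n)\le\eta$. But $\mathbb P_n(\mathcal E)\to1$ almost surely on $\mathcal E$, by Lévy's zero–one law. Therefore, almost surely on $\mathcal E$, we eventually have $V(x_n)>\eta$, and hence $d(x_n,\Omega_*)\ge\delta$. $\square$

In infinite dimensions, (A4) is a restriction on the operators. The next theorem removes it by letting the anchor move slowly in $u+E$.

**Theorem 3.2.** *Assume (A1)–(A3), (C1) and (C2). Let $\theta_n\in(0,1]$ satisfy $\sum\theta_n=\infty$ and $\theta_n\log n=O(\alpha_n^2)$. Suppose that (C3) and $\liminf\tau_n\log t_n>d_*$ hold with $H_n=E$ and with $\theta_n$ in place of $\alpha_n$, also in the definition of $t_n$. Let the $\xi_n$ be independent standard Gaussian vectors in $E$. Let $C\subset E$ be a sufficiently large closed ball centered at the origin, with metric projection $P_C$. For $x_1\in H$ and $z_1\in C$, let $\{x_n\}$ be generated by (1.4) with*
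$$\begin{cases}u_n=u+\lambda(z_n-Px_n),\\ z_{n+1}=P_C\big(z_n-\theta_n\lambda(z_n-Px_n)+\sqrt{2\theta_n\tau_n}\,\xi_n\big).\end{cases}\tag{3.18}$$
*Then $\mathbb E\,d(x_n,\Omega_*)^2\to0$.*

For example, $\alpha_n=n^{-1/3}$, $\theta_n=n^{-3/4}$ and $\tau_n=(\log(n+2))^{-1/2}$ are admissible for every value of $d_*$.

*Proof.* **Step 1.** We show that $x_n-X(z_n)\to0$ almost surely. With $r_n,e_n$ as before,
$$x_{n+1}=x_n-r_n-\alpha_n(\nabla\Phi_{z_n}(x_n)+e_n).$$
The derivation of (3.3) did not use (R3). It therefore applies with $x_{n+1}$ and $\Phi_{z_n}$ in place of $\hat x_n$ and $\Phi$, uniformly for $z_n\in C$. Taking $y=\bar y$ shows that $\|x_n\|$ is bounded by a deterministic constant.

Almost surely $\|\xi_n\|=O(\sqrt{\log n})$, and then $\|z_{n+1}-z_n\|=o(\alpha_n)$. Fix such a realization. Put $y_n=X(z_n)$ and $D_n=\|x_n-y_n\|^2$. By (3.3) and strong convexity,
$$D_{n+1}\le(1-2m\alpha_n)D_n+\alpha_n\delta_n+o(\alpha_n),$$
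where
$$\delta_n=-2\langle\nabla\Phi_{z_n}(y_n),x_n-y_n\rangle-\frac{\beta\|r_n\|^2}{2\alpha_n}.$$
Suppose that $\delta_n\ge\varepsilon>0$ along a subsequence. Along it $r_n\to0$, and we may assume that $z_n\to z$ and $x_n\rightharpoonup\bar x$. Lemma 2.1 and the demiclosedness principle give $\bar x\in\Omega$. Along this subsequence,
$$\limsup\delta_n\le-2\langle\nabla\Phi_z(X(z)),\bar x-X(z)\rangle\le0,$$
a contradiction. By Lemma 2.7, $D_n\to0$.

**Step 2.** We study the function $\phi(z)=\Phi_z(X(z))$ on $C$. It has the Lipschitz gradient $\nabla\phi(z)=\lambda(z-PX(z))$. The optimality of $X(z)$ and (2.1) give
$$\begin{aligned}\langle\nabla\phi(z),z-P\bar y\rangle&\ge\lambda\|z-PX(z)\|^2+\langle\nabla\Phi(X(z)),X(z)-\bar y\rangle\\&\ge\tfrac12\min\{\lambda,a\}\|z-P\bar y\|^2-K.\end{aligned}$$
So $\phi$ satisfies (A1) and (A2) on $E$, and for large $C$ its critical points on $C$ are exactly the zeros of $\nabla\phi$. The Lipschitz maps $P$ and $X$ are inverse bijections between $\Sigma$ and this zero set, and $\phi(Px)=\Phi(x)$ on $\Sigma$. Hence $\phi$ satisfies (A3), and its set of minimizers is $P\Omega_*$.

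Enlarge $C$ to contain the projection of $\{x\in\Omega:\Phi(x)\le\max_i\ell_i+d_*+1\}$. Since $\phi(Px)\le\Phi(x)$ on $\Omega$, projecting paths shows that the critical depth of $\phi$ on $C$ is at most $d_*$.

**Step 3.** Put $e_n'=\lambda P(X(z_n)-x_n)$, and fix $\varepsilon>0$. By Step 1 and Egorov's theorem, there are deterministic $\epsilon_n\to0$ such that the event $\mathcal E=\{\|e_n'\|\le\epsilon_n\text{ for all }n\}$ has probability at least $1-\varepsilon$. Define $\tilde z_1=z_1$ and
$$\tilde z_{n+1}=P_C\tilde z_n-\theta_n\big(\nabla\phi(P_C\tilde z_n)+e_n'\mathbf 1_{\{\|e_n'\|\le\epsilon_n\}}\big)+\sqrt{2\theta_n\tau_n}\,\xi_n.$$
This recursion has the form (3.2) for $\phi$ on $C$, with residual $\tilde z_n-P_C\tilde z_n$, and it satisfies (R1)–(R3). The proof of Theorem 3.1(i) gives $d(\tilde z_n,P\Omega_*)\to0$ in probability.

On $\mathcal E$ we have $z_n=P_C\tilde z_n$. Since $\varepsilon$ is arbitrary, $d(z_n,P\Omega_*)\to0$ in probability. Applying $X$ and using Step 1, we get $d(x_n,\Omega_*)\to0$ in probability. The sequence $\{x_n\}$ is uniformly bounded, so the convergence holds in mean square. $\square$

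If $\gamma\rho<1+\nu\mu$, we may take $E=\{0\}$. Then $u_n=u$, and Theorem 3.2 reduces to the strong convergence theorem of [22] in that range.

**Corollary 3.3.** *In Theorem 3.1(i), suppose also that $\Omega_*=\{x^*\}$ and $\tau_n\log\log t_n\to0$. Then, almost surely,*
$$\bar x_n=\frac{\alpha_1x_1+\dots+\alpha_nx_n}{\alpha_1+\dots+\alpha_n}\longrightarrow x^*\quad\text{strongly}.$$

*Proof.* Fix $\delta>0$. By Lemma 2.3(1), (3.1) and the Cauchy–Schwarz inequality, there is $\varepsilon>0$ such that, for large $n$,
$$\mathbb E(\|x_n-x^*\|-\delta)^+\le e^{-\varepsilon/(3\tau_n)}\le(\log t_n)^{-2}.$$
Thus $\sum_n\alpha_nt_n^{-1}(\|x_n-x^*\|-\delta)^+<\infty$ almost surely. Kronecker's lemma gives $\limsup\|\bar x_n-x^*\|\le\delta$. $\square$

**Corollary 3.4.** *Let $H=\mathbb R^d$, and assume (A1) and (C2). In (1.4), let $\alpha_n=(\log(n+2))^{-1/2}$, and let the $u_n$ be independent with law $N(u,\sigma^2I)$, where $\sigma>0$.*

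1. *For almost every $u$, problem (1.3) has a unique solution $x^*$, $x_n\to x^*$ in mean square, and $\bar x_n\to x^*$ almost surely.*
2. *If $\Omega$ and $h$ are semialgebraic, then $\mathbb E\,d(x_n,\Omega_*)^2\to0$ for every $u$.*

*Proof.* Here $\tau_n=\sigma^2\alpha_n/2$ and $t_n\sim n\alpha_n$. So (C3) holds, $\tau_n\log t_n\to\infty$, and $\tau_n\log\log t_n\to0$. Apply Lemma 2.4, Theorem 3.1 and Corollary 3.3. $\square$

## 4. Numerical Example

We compute the threshold exactly in a case where the deterministic algorithm fails.

**Example 4.1.** Let $H=\mathbb R$, and let $\Theta,\varphi,F,A,B,R$ vanish. For every $n$ put
$$T_nx=\begin{cases}x,&|x|\le1,\\x-\mathrm{sign}(x)\,e^{-1/(|x|-1)},&|x|>1.\end{cases}$$
This mapping is nonexpansive and satisfies no Hölder error bound. We have $\Omega=[-1,1]$. Take
$$G=10I,\qquad\nu=\tfrac1{10},\qquad u=1,\qquad\gamma=8,\qquad f(x)=\tfrac12P_{[-2,2]}x,\qquad h(0)=0.$$

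**Solution.** The mapping $f$ is a contraction, and
$$1+\nu\mu=2<\gamma\rho=4<11=(1+\nu)\mu.$$
On $[-2,2]$ we have $\Phi(x)=-x^2-x+\frac12$. Conditions (A1)–(A4) hold, and there are three critical points.

| Critical point | Value of $\Phi$ | Type on $\Omega$ | Height to climb |
|---|---|---|---|
| $-1$ | $1/2$ | local minimizer | $1/4$ |
| $-1/2$ | $3/4$ | global maximizer | $0$ |
| $1$ | $-3/2$ | global minimizer | $0$ |

Hence $d_*=\frac14$.

**Algorithm 1.** Let $u_n\equiv1$ and $x_1=-\frac12$. Then (1.4) gives $x_n=-\frac12$ for all $n$, whatever $\alpha_n$ and $\beta_n$ are. So the condition $\gamma\rho<(1+\nu)\mu$ does not ensure convergence to a solution of (1.3).

**Algorithm 2.** Let $\alpha_n=1/\log(n+2)$ and $\beta_n=\frac12$, and let the $u_n$ be independent with law $N(1,\sigma^2)$. Then $\tau_n\log t_n\to\sigma^2/2$. By Theorem 3.1, the following hold for every $x_1$.

- If $\sigma^2>\frac12$, then $x_n\to1$ in mean square, and $\mathbb P(x_n\le-\frac12)\le n^{-4/\sigma^2+o(1)}$.
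- If $0<\sigma^2<\frac12$, then $\liminf|x_n-1|>0$ with positive probability.

The threshold $\sigma^2=\frac12$ is the same for every admissible family of operators whose common solution set is $[-1,1]$.
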